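# An Efficient Delivery Policy within a Constant Factor of the Optimal Online Policy in Guaranteed Advertising

Claude

*Autonomous unpublished manuscript*

## Abstract

In guaranteed advertising, a publisher must show each ad a contracted number of times to targeted users. Zhang et al. (2017) proposed to minimize the expected number of users consumed until all contracts are met, when user types are i.i.d. They gave a near optimal policy for large volumes. They also gave an exponential-time recursion for the optimal online policy, which they believed to be hard to construct.

We show that the optimal online policy can be approximated within a constant factor on every instance of this model. Let $V$ be its expected consumption and let $Z\le V$ be the expected flow bound. For a known type distribution, we give a polynomial-time policy whose expected consumption is at most
$$V+\bigl(4+2\ln(V/Z)\bigr)Z\le 5V.$$
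Conversely, approximating $V$ within some constant factor greater than one is NP-hard. Finally, we give an efficient policy with expected consumption $O(V)$ that knows nothing about the distribution in advance.

## 1 Introduction

Much online display advertising is sold by guaranteed delivery (GD). An advertiser specifies the user types it targets and a number of exposures, and the publisher commits to supplying them. Since user traffic is limited, a publisher that meets its contracts with less traffic has more to sell.

Zhang et al. (2017) formalized this as the *consumption minimization problem for user traffic* (CMPUT). They proved that an expected flow value $Z$ is a lower bound on consumption. Their flow based policy approaches $Z$ when the total demand, multiplied by the probability of the rarest user type, is polynomially large in the number of types.

Fine targeting and small contracts violate this condition. Consumption can then be dominated by the last few open contracts, which the expected flow does not see. For example, $m$ single-exposure contracts on $m$ separate, equally likely types have $Z=m$ but consume about $m\ln m$ users.

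For general instances, Zhang et al. described the optimal online policy $\pi^*$ by a dynamic program with exponentially many states. This leaves three questions. Is $\pi^*$ really hard to find? How close to it can an efficient policy come? How much does the answer depend on a traffic forecast?

### 1.1 Contributions

Write $V$ for the expected consumption of $\pi^*$. All our results assume i.i.d. users. None restricts the graph, the demands or the type probabilities.

*Theoretical analysis for the optimal online policy.* We bound $V$ from below by a time-dependent flow, which we call a plan (Theorem 1). We also prove that $V$ has no polynomial-time approximation scheme unless P = NP (Theorem 2), confirming the belief of Zhang et al.

*Efficient delivery policy for all instances.* We turn a plan into a policy (Algorithm 1) with the following properties.

**(i)** For a known distribution, it consumes at most $V+(4+2\ln(V/Z))Z$ users in expectation (Theorem 3). This is always at most $5V$. It is $(1+o(1))V$ when $V/Z\to\infty$, the regime in which the expected flow is least informative. By Theorem 2, an additive loss of order $Z$ is unavoidable for efficient policies unless NP $\subseteq$ BPP.

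**(ii)** Its offline part computes a deterministic estimate of $V$ with the same accuracy.

**(iii)** It can be run without a forecast, at the price of a larger constant factor (Theorem 4). The benchmark is still the optimal online policy that knows the distribution.

**(iv)** Properties (i) and (ii) extend to contracts on clicks, when click probabilities are known and clicks are observed immediately (Appendix B).

The main difficulty is that every contract must finish. A plan may leave an exposure undelivered with a tiny probability, and the policy has to reproduce that probability. Yet open exposures can be positively correlated, because a shortage of users keeps a contract and its competitors open together. We show that a short random thinning of the demand and a slight slowdown of the plan overcome this competition (Proposition 3).

### 1.2 Related Works

Practical GD policies include HWM (Chen et al. 2012) and SHALE (Bharadwaj et al. 2012). Devanur et al. (2019) obtain near optimal allocations for unknown distributions when capacities are large. In the large-volume regime of Zhang et al. (2017), their guarantee for CMPUT is sharper than ours. We know of no earlier constant-factor guarantee for all instances.

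Online stochastic matching (Feldman et al. 2009) maximizes the number of matches in a fixed horizon. Dütting, Feldman and Molina (2026) found its optimal competitive ratio through an equivalence with the scheduling of exponential jobs. Torrico and Toriello (2022) and Papadimitriou et al. (2021) use time-indexed linear programs to bound the optimal online policy, and our plans are a continuous-time version of these. Our bidding rule follows the independent proposals of Braverman, Derakhshan and Molina Lovett (2022). Guarantees in this line secure a constant fraction of the matches, which does not give a constant-factor bound on the time to finish all of them.

Teng and Yang (2026) prove that the online optimum of i.i.d. maximum matching is APX-hard. Like theirs, our reduction perturbs an easy instance by rare types. The quantity it encodes is close to min sum set cover (Feige, Lovász and Tetali 2004).

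The closest work on finishing all jobs is multiprocessor scheduling under uncertainty, where several unreliable machines may attempt one job in each round. CMPUT is a continuous-time relative, with user types as machines. For independent jobs, Crutchfield et al. (2008) improved a logarithmic ratio to a doubly logarithmic one by doubling the service of the surviving jobs in successive phases. We do not address their discrete-round problem.

Our policy without a forecast uses the exchangeability argument of Kesselheim et al. (2013), in a form similar to that of Fakcharoenphol, Manurangsi and Vajanopath (2026). Its sampling bound is in the spirit of Karger's cut counting (1999).

## 2 Consumption Minimization Model

An instance $I=(G,W,\mathcal D)$ has a bipartite graph $G$ between campaigns $a_1,\dots,a_m$ and user types $u_1,\dots,u_n$. Campaign $a_i$ has an integer demand $W_i\ge1$ and at least one neighbor. Put $M=\sum_iW_i$. Each user independently has type $u_j$ with rational probability $p_j>0$. All numbers are given in binary. Variables with subscript $ij$ are zero unless $(a_i,u_j)$ is an edge.

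When a user arrives, a policy irrevocably delivers at most one adjacent campaign. We write $w$ for the vector of residual demands, and $E(\pi)$ for the expected number of users until $w=0$ under policy $\pi$. The minimum $V=E(\pi^*)$ over online policies is attained by a policy whose decisions depend only on $w$ and the current type.

Let $Z$ be the least number for which there are shares $s_{ij}\ge0$ with
$$\sum_i s_{ij}\le1\ \text{ for all } j,\qquad \sum_jp_js_{ij}=W_i/Z\ \text{ for all } i.$$
This is the value $Z_{flow}$ of Zhang et al., and it is computable by linear programming. Their Theorem 1 states that even the offline optimum has expectation at least $Z$. In particular, $Z\le V$.

**Time stamps.** A policy can label its users with the successive points of a rate-one Poisson process that it generates itself. By Wald's identity, $E(\pi)$ equals the expected finishing time. We therefore let type $u_j$ arrive as a Poisson process of rate $p_j$.

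Offline computations are measured in bit operations. In the online part of our policies, a random draw or an evaluation of an elementary function counts as one operation.

**The flow rule.** View $a_i$ as $W_i$ *units*, each of which is *open* until it is delivered. The *flow rule* delivers $a_i$ to a user of type $u_j$ with probability $s_{ij}w_i/W_i$.

**Proposition 1.** *Under the flow rule, the open units close at independent exponential times with mean $Z$. Hence $k$ open units are finished in expected time $ZH_k\le Zk$, where $H_k$ is the harmonic number. In particular, $V\le ZH_M$.*

*Proof.* Equivalently, the user selects at most one unit, choosing each unit of $a_i$ with probability $s_{ij}/W_i$, and closes it if it is open. By Poisson splitting, the units are selected by independent Poisson processes of rate $1/Z$. ∎

## 3 Theoretical Analysis

We first prove a lower bound on $V$ and show that $V$ is hard to approximate closely. We then use the lower bound to design a policy.

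### 3.1 Lower Bound for Optimal Online User Traffic Consumption

A *plan* of length $T$ consists of measurable functions $x_{ij}\ge0$ on $[0,T]$ such that
$$\sum_i x_{ij}(t)\le1,\qquad x_{ij}(t)\le r_i(t),\qquad\text{where } r_i(t)=W_i-\int_0^t\sum_jp_jx_{ij}(s)\,ds .$$
Its *deficit* is $\sum_ir_i(T)$. The second constraint says that a campaign which is probably finished can use few users. Since $r_i'\ge-r_i$, every $r_i$ stays positive.

The expected residual demand of any policy gives a plan. However, Markov's inequality applied to $\pi^*$ only bounds the deficit at time $2V$ by $M/2$. The next theorem bounds it by $1$.

**Theorem 1.** *For every $T>V$ there is a plan of length $T$ with deficit at most $\dfrac{T}{2(T-V)}$.*

*Proof.* Let $\ell(t,w)$ be the least expected total residual demand that a policy can leave after time $t$, starting from $w$. For $w_i\ge1$, put $\Delta_i(t,w)=\ell(t,w)-\ell(t,w-e_i)$. A policy for either of these two starting vectors can be imitated from the other, so $0\le\Delta_i\le1$.

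This is a finite continuous-time Markov decision process. Its value satisfies the Bellman equation, and choosing maximizers in that equation gives an optimal policy (Miller 1968). The equation is
$$\partial_t\ell(t,w)=-\sum_jp_j\max_i\Delta_i(t,w),\qquad \ell(0,w)=\sum_iw_i. \tag{1}$$
The maximum is over unfinished campaigns adjacent to $u_j$, and is zero if there are none.

Let $D=\ell(T,W)>0$ and take a policy attaining it. Let $x_{ij}(t)$ be the probability that this policy would deliver $a_i$ to a user of type $u_j$ arriving at time $t$. Then $r_i(t)=\mathbb E\,w_i(t)\ge\Pr(w_i(t)\ge1)\ge x_{ij}(t)$, so $x$ is a plan with deficit $D$.

To bound $D$, now run $\pi^*$, with residual vector $w(t)$ and finishing time $\tau$. Fix $\beta>0$, put $c=(e^\beta-1)/\beta$, and define
$$X_t=\exp\bigl(-\beta\,\ell(T-ct,\,w(t))\bigr),\qquad 0\le t\le T/c .$$
By (1), between arrivals $X_t$ decreases at relative rate $\beta c\sum_jp_j\max_i\Delta_i$. A delivery of $a_i$ increases it by the relative amount $e^{\beta\Delta_i}-1$. By convexity and $0\le\Delta_i\le1$, this is at most $\beta c\Delta_i$. Thus $X_t$ is a supermartingale.

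Since $X_{T/c}=1$ when $\tau\le T/c$, we get $\Pr(\tau\le T/c)\le e^{-\beta D}$. We also have $1/c\ge1-\beta/2$. Taking $\beta=2z/T$ therefore gives $\Pr(T-\tau\ge z)\le e^{-2zD/T}$ for every $z>0$. Integrating over $z$ yields $T-V\le T/(2D)$. ∎

An almost equally good plan can be found by linear programming. The proof is in Appendix A.

**Proposition 2.** *Let $1/\varepsilon\ge3$ be an integer. In time polynomial in the input size and $1/\varepsilon$, one can compute a piecewise constant plan whose deficit is at most $1+1/\varepsilon$ and whose length $T$ satisfies $(1+\varepsilon)^2T\le(1+3.62\varepsilon)V$.*

### 3.2 Hardness of the Optimal Online Delivery Policy

We use the following form of the hardness of three-dimensional matching.

**Petrank's theorem (1994).** There are constants $b\ge1$ and $\alpha\in(0,1)$ for which the following problem is NP-hard. The input is a family of triples on $3k$ elements, with each element in at least one and at most $b$ triples. The task is to distinguish the *yes* case, in which there are $k$ disjoint triples, from the *no* case, in which there are at most $(1-\alpha)k$.

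**Theorem 2.** *There is a constant $c>0$ such that it is NP-hard to approximate $V$ within a factor $1+c$, or within an additive error $cZ$, even when all $W_i=1$. Unless NP $\subseteq$ BPP, no randomized policy using polynomially many bit operations per user satisfies $E(\pi)\le(1+c)V$ on all instances.*

*Proof.* Create a campaign of demand one for each triple, so that $k\le m\le bk$. Take $\alpha$ rational and put $\rho=\alpha^2/(288b^2)$. A *universal* type has probability $1-\rho$ and is targeted by every campaign. Each element gives a type of probability $\rho/(3k)$, targeted by the triples that contain it. Clearly $Z\le V\le2m$.

Let $\varphi(S)$ be the fraction of elements covered by a set $S$ of triples. When $S\ne\emptyset$ is the open set, the expected wait for a usable user is $h(\varphi(S))$, where $h(z)=1/(1-\rho+\rho z)$. On $[0,1]$ we have $\rho\le-h'\le4\rho$. Also $\varphi(S)\le\min\{1,|S|/k\}$. Define
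$$V_0=\sum_{l=1}^m h\bigl(\min\{1,l/k\}\bigr).$$

*No case.* Suppose $k$ triples cover $3k-z$ elements. Discarding each triple that meets an earlier one leaves at least $k-z$ disjoint triples, so $z\ge\alpha k$. Hence $\varphi(S)\le1-\alpha/3$ whenever $|S|\le k$.

There are at least $\alpha k/6$ integers $l$ in $[(1-\alpha/6)k,\,k]$. For each of them, $|S|=l$ implies $\varphi(S)\le l/k-\alpha/6$. Every policy passes through an open set of every size, so
$$V\ge V_0+\rho\alpha^2k/36 .$$

*Yes case.* Let $P$ be a family of $k$ disjoint triples. Deliver whenever possible, and give universal users to triples outside $P$ as long as one is open. Let $Y$ be the total number of deliveries to element types. Each delivery is of this kind with conditional probability at most $\rho$, so $\mathbb EY\le\rho m$.

Let $S_l$ be the open set of size $l$. If $S_l\subseteq P$, then $\varphi(S_l)=l/k$. Otherwise no universal user has yet closed a triple of $P$, and $\varphi(S_l)\ge1-Y/k$. Therefore
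$$V\le\mathbb E\sum_lh(\varphi(S_l))\le V_0+4\rho m\,\mathbb EY/k\le V_0+\rho\alpha^2k/72 .$$

The gap between the two cases is $\Omega(k)$, while $Z\le V\le2bk$. This proves the first claim.

For the second, follow the given policy for $m^2$ users and afterwards deliver whenever possible. By Markov's inequality this adds $O(1)$ to the expected consumption, and the variance is now polynomial in $m$. Polynomially many simulations then distinguish the two cases if $c$ is small enough. ∎

### 3.3 Delivery Policy Design for CMPUT

#### Plan Based Delivery Policy

The policy thins the demand at random, follows a slowed-down plan, and then clears what remains.

> **Algorithm 1: Plan Based Delivery Policy $\pi_\varepsilon$**
>
> **Offline part.** Compute $Z$, the shares $s_{ij}$, and the plan $x$ of Proposition 2, with length $T$. Put $\gamma=(1+\varepsilon)^{-2}$ and
> $$y_{ij}(t)=x_{ij}(\gamma t)/r_i(\gamma t)\in[0,1],\qquad 0\le t\le T/\gamma .$$
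>
> **Online part.** Stop as soon as $w=0$.
> 1. *Thinning.* Use the flow rule for time $2Z\ln(1/\varepsilon)$.
> 2. *Bidding.* This phase lasts for time $T/\gamma$. When a user of type $u_j$ arrives at time $t$ of the phase, each unfinished campaign $a_i$ bids independently with probability $1-(1-y_{ij}(t))^{w_i}$. Deliver the bidder of smallest index, if there is one.
> 3. *Clearing.* Use the flow rule until all contracts are met.

The next proposition is the core of the analysis. It says that bidding reduces the thinned demand as much as the plan predicts, however small the deficit is. Its proof is in Appendix A.

**Proposition 3.** *Let $0<\varepsilon\le1/3$, and run the online part with any piecewise constant plan of deficit $D$. The expected number of open units after bidding is at most $\varepsilon^2D$.*

**Theorem 3.** *For every instance with known distribution and every integer $1/\varepsilon\ge3$,*
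$$E(\pi_\varepsilon)\le(1+5\varepsilon)V+2Z\ln(1/\varepsilon). \tag{2}$$
*Moreover, in polynomial time one can choose $\varepsilon$ and compute a number $\hat Z$ such that*
$$V\le E(\pi_\varepsilon)\le\hat Z\le V+\bigl(4+2\ln(V/Z)\bigr)Z\le5V .$$

*Proof.* By Propositions 2 and 3, clearing starts with at most $\varepsilon+\varepsilon^2$ open units in expectation. Proposition 1 then gives
$$E(\pi_\varepsilon)\le\hat Z_\varepsilon:=2Z\ln(1/\varepsilon)+(1+\varepsilon)^2T+(\varepsilon+\varepsilon^2)Z .$$
The last two terms sum to at most $(1+3.62\varepsilon+1.34\varepsilon)V$. So $\hat Z_\varepsilon$ is at most the right side of (2).

Try $1/\varepsilon=3,4,\dots,\lceil3(1+\ln M)\rceil$ and keep the smallest $\hat Z_\varepsilon$. Put $\kappa=V/Z\in[1,H_M]$. The value $1/\varepsilon=\lfloor3\kappa\rfloor$ is among those tried, and it equals $z\kappa$ for some $z\in[9/4,3]$. For this value,
$$\hat Z_\varepsilon\le V+(5/z+2\ln z+2\ln\kappa)Z\le V+(3.9+2\ln\kappa)Z .$$
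The slack allows each $\hat Z_\varepsilon$ to be rounded up to a rational number. Finally, $4+2\ln\kappa\le4\kappa$ for $\kappa\ge1$. ∎

#### Robustness

Now suppose that there is no forecast. The policy is given only $W$, and each user reveals on arrival which campaigns target her.

**Theorem 4.** *For i.i.d. users from an unknown distribution, there is a policy with $E(\pi)\le7200\,V$ on every instance. Its work per user is polynomial in $m$, $n$, $\log M$ and the logarithm of the number of users seen.*

We have not optimized the constant. The proof, in Appendix A, shows that $O(V)$ samples estimate the supply of all $2^m$ sets of campaigns within a factor of two. This holds even if most user types never appear in the sample.

## 4 Conclusions and Future Works

For i.i.d. users, the optimal online policy for CMPUT can be approximated within a factor of five in polynomial time, while its value has no approximation scheme unless P = NP. A forecast is worth at most a constant factor in consumption.

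Several questions remain. We do not know the best constant, or whether the additive error $O(Z\log(2V/Z))$ can be reduced to $O(Z)$. We have not evaluated the policies experimentally. Contracts with time windows and advertisers who arrive online, both raised by Zhang et al., are not treated here.

# Supplemental Material

## A Omitted Proofs

### Proof of Proposition 2

Put $T_0=V/(1-\varepsilon/2)$ and $\eta=\varepsilon/30$. Let $Q=1+m\lceil\log_{1+\eta}(mM)\rceil$ and $K=Q/\eta$.

For a given $T$, consider plans of length $T$ that are constant on each of $K$ equal intervals and have deficit at most $1+1/\varepsilon$. They are the solutions of a linear program of polynomial size, because $x_{ij}\le r_i$ need only be imposed at the end of each interval. We claim that this program is feasible whenever $T\ge\frac{1+\eta}{1-\eta}T_0$.

Theorem 1 gives a plan of length $T_0$ and deficit at most $1/\varepsilon$. Stop serving $a_i$ when $r_i$ reaches $1/m$. This adds at most one to the deficit.

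Cut $[0,T_0]$ whenever some $r_i$ first reaches a level $W_i(1+\eta)^{-l}$ with $l\ge1$. There are at most $Q$ pieces. On each piece $[t',t'']$ we have $x_{ij}\le r_i(t')\le(1+\eta)r_i(t'')$.

Replace this piece by $\lceil(1+\eta)(t''-t')K/T\rceil$ intervals of length $T/K$, on which each $x_{ij}$ is constant and has the same integral as before. The new values satisfy $\sum_ix_{ij}\le1$ and $x_{ij}\le r_i(t'')$, so they form a plan with the same deficit. Its length is at most $(1+\eta)T_0+\eta T\le T$. Padding with zeros proves the claim.

Now try $T=\eta Z,2\eta Z,\dots$ until the program is feasible. Since $V\le ZH_M$, this takes $O(H_M/\eta)$ trials. The resulting length satisfies
$$T\le\tfrac{1+\eta}{1-\eta}T_0+\eta Z\le(1+3.03\eta)T_0 .$$
For $\varepsilon\le1/3$ we have $(1+\varepsilon)^2\le(1+3.4\varepsilon)(1-\varepsilon/2)$. Hence
$$(1+\varepsilon)^2T\le(1+3.4\varepsilon)(1+3.03\eta)V\le(1+3.62\varepsilon)V. \qquad∎$$

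### Proof of Proposition 3

A unit stays open only if every user offered to it is taken by another unit. We therefore bound the lower tail of the number of users that the other units leave unused. The proof is by induction on the number of units, which requires a slightly larger class of processes.

A *system* on $[0,T]$ has finitely many units and types, and a fixed order of the units for each type. It evolves as follows. All random choices are independent, and all rates and probabilities are bounded and piecewise continuous in $t$.

- Each unit is initially open with probability $\varepsilon^2$.
- Users of type $j$ arrive at rate $\lambda_j(t)$. Such a user is *offered* to each unit $v$ with probability $y_{vj}(t)$, and is *marked* with probability $d_j(t)$.
- A user closes the first open unit to which she is offered. If there is none, she is *idle*.
- An open unit $v$ also closes by itself at rate $\nu_v(t)$.

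Marks do not affect the evolution. Let $N$ be the number of marked idle users, and define
$$\gamma=\frac1{(1+\varepsilon)^2},\qquad\theta=\frac{\varepsilon}{1+\varepsilon},\qquad\mu=\sum_j\lambda_jd_j,$$
$$q_v(t)=\exp\Bigl(-\int_0^t\Bigl(\nu_v+\gamma\sum_j\lambda_jy_{vj}\Bigr)\Bigr).$$
Call the system *light* if $\sum_vy_{vj}(t)q_v(t)\le1$ for all $j$ and $t$.

**Proposition 4.** *Let $0<\varepsilon\le1/3$. In every light system,*
$$\mathbb E\,\theta^N\le\exp\Bigl(-\gamma\int_0^T\mu\Bigr), \tag{3}$$
*and each unit $v$ is open at time $T$ with probability at most $\varepsilon^2q_v(T)$.*

*Proof.* Let $\mathcal S$ be a light system, and assume (3) for all light systems with fewer units. If $\mathcal S$ has no units, the argument below uses no hypothesis.

**Step 1: the effect of one unit.** Let $g_s(R)$ be the expectation of $\theta$ raised to the number of marked idle users in $(s,T]$, given that the open set at time $s$ is $R$. We claim that
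$$\theta\,g_s(R)\le g_s(R-v)\le g_s(R)\qquad\text{for }v\in R. \tag{4}$$

This is the alternating path argument of Karp, Vazirani and Vazirani (1990). Run the system from $R$ and from $R-v$ with the same randomness, and suppose the first run currently has one extra open unit. A user who does not close that unit acts identically in both runs.

If she does close it, there are two possibilities in the second run. She may close another unit, which then becomes the extra unit. Or she may be idle, after which the runs coincide. They also coincide if the extra unit closes by itself. So the second run has all the idle users of the first and at most one more, which proves (4).

**Step 2: replacing the marked users.** Let $\tilde{\mathcal S}$ have the same offer probabilities as $\mathcal S$, and the rates
$$\tilde\lambda_j=\lambda_j(1-d_j),\qquad\tilde\nu_v=\nu_v+\gamma\sum_j\lambda_jd_jy_{vj}.$$
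That is, we remove the marked users and compensate by self-closing. At every time,
$$\tilde\nu_v+\gamma\sum_j\tilde\lambda_jy_{vj}=\nu_v+\gamma\sum_j\lambda_jy_{vj}. \tag{5}$$
Let $\tilde R_s$ be the open set of $\tilde{\mathcal S}$ at time $s$, and put $B(s)=\exp(-\gamma\int_s^T\mu)$. We claim that for every unit $v$,
$$\mathbb E\bigl[\mathbf 1\{v\in\tilde R_s\}\,g_s(\tilde R_s-v)\bigr]\le\varepsilon^2q_v(s)B(s). \tag{6}$$

Define a system $\mathcal S'$ on the units other than $v$. Before time $s$ it has the rates of $\tilde{\mathcal S}$, and a user is marked exactly when she would have been offered to $v$. After time $s$ it has the rates and marking probabilities of $\mathcal S$. By (5), $\mathcal S'$ is light. Let $N'$ be its number of marked idle users, and couple it with $\tilde{\mathcal S}$ up to time $s$.

Suppose that $v\in\tilde R_s$. Then $v$ was initially open and its self-closing clock has not rung. This event has probability $\varepsilon^2\exp(-\int_0^s\tilde\nu_v)$ and is independent of $\mathcal S'$. In addition, $v$ has taken no user. Hence the open set of $\mathcal S'$ at time $s$ is $\tilde R_s-v$, and $\mathcal S'$ has had no marked idle user so far.

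By the Markov property and the induction hypothesis, the left side of (6) is therefore at most
$$\varepsilon^2e^{-\int_0^s\tilde\nu_v}\;\mathbb E\,\theta^{N'}\le\varepsilon^2\exp\Bigl(-\int_0^s\Bigl(\tilde\nu_v+\gamma\sum_j\tilde\lambda_jy_{vj}\Bigr)\Bigr)B(s).$$
By (5), this proves (6). The case $d=0$, $s=T$ of (6) is the second claim of the proposition.

**Step 3: interpolation.** Put $\Phi(s)=\mathbb E\,g_s(\tilde R_s)$. Then $\Phi(0)=\mathbb E\,\theta^N$ and $\Phi(T)=B(T)=1$. Let $\omega_{vj}(R)\le y_{vj}$ be the probability that a user of type $j$ arriving at time $s$ closes $v$ when the open set is $R$.

Differentiate $\Phi$ using the Kolmogorov backward equation for $g_s$ and the forward equation for $\tilde R_s$. The terms for unmarked users and for the rates $\nu_v$ cancel. For almost every $s$, what remains is
$$\Phi'(s)=\sum_j\lambda_jd_j\,\mathbb E\,J_j(\tilde R_s),$$
where, writing $g=g_s$,
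$$J_j(R)=(1-\theta)g(R)-\sum_{v\in R}\omega_{vj}(R)\bigl(g(R-v)-\theta g(R)\bigr)-\gamma\sum_{v\in R}y_{vj}\bigl(g(R)-g(R-v)\bigr).$$
The first two terms equal $g(R)$ minus the expected value after a marked user arrives. That value is $g(R-v)$ if she closes $v$, and $\theta g(R)$ if she is idle. The last term comes from the added self-closing.

By (4), $g(R-v)-\theta g(R)\ge0$. Since $\varepsilon\le1/3$, we have $\theta\le\gamma$, and so $\omega_{vj}(R)\le(\gamma/\theta)y_{vj}$. Substituting this bound cancels $g(R)$ from the two sums. As $(1-\theta)/\theta=1/\varepsilon$, we obtain
$$J_j(R)\ge(1-\theta)g(R)-\frac\gamma\varepsilon\sum_{v\in R}y_{vj}\,g(R-v).$$
Taking expectations, and using (6) and lightness,
$$\Phi'\ge\mu\bigl((1-\theta)\Phi-\gamma\varepsilon B\bigr).$$
Now $B'=\gamma\mu B$ and $\gamma(1+\varepsilon)=1-\theta$, so
$$(\Phi-B)'\ge(1-\theta)\mu\,(\Phi-B).$$
Thus $(\Phi(s)-B(s))\exp(-(1-\theta)\int_0^s\mu)$ is nondecreasing and vanishes at $s=T$. It follows that $\Phi(0)\le B(0)$, which is (3). ∎

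We now deduce Proposition 3. By Proposition 1, thinning leaves each unit open independently with probability $\varepsilon^2$. Order the units by campaign index, and put $y_{vj}=y_{ij}$ for each unit $v$ of $a_i$. The bidding phase is then a system on $[0,T/\gamma]$ with $\lambda_j=p_j$ and $\nu_v=0$.

For a unit $v$ of $a_i$, the identity $\frac{d}{dt}\ln r_i(\gamma t)=-\gamma\sum_jp_jy_{ij}(t)$ gives $q_v(t)=r_i(\gamma t)/W_i$. Hence
$$\sum_vy_{vj}(t)q_v(t)=\sum_ix_{ij}(\gamma t)\le1,$$
and the system is light. By Proposition 4, the expected number of open units at the end is at most $\varepsilon^2\sum_ir_i(T)=\varepsilon^2D$. ∎

### Proof of Theorem 4

For $S\subseteq[m]$, let $\Gamma(S)$ be the set of indices of types targeted by some campaign in $S$. The *supply* $f(S)=\sum_{j\in\Gamma(S)}p_j$ is monotone and submodular. We first show that few sets have small supply.

**Proposition 5.** *For every $z\ge0$, $\ \sum_{S\ne\emptyset}e^{-(4+z)Vf(S)}\le e^{-z}$.*

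*Proof.* Put $T=2V$, $F=Tf$ and $F(i\mid S)=F(S\cup\{i\})-F(S)$. Theorem 1 gives a plan of length $T$ and deficit at most one. Fix $S$. Using $x_{ij}\le r_i$ for $j\notin\Gamma(S)$, we get
$$r_i'\ge-\frac{F(i\mid S)}{T}\,r_i-\sum_{j\in\Gamma(S)}p_jx_{ij}.$$
Since $r_i(0)\ge1$, it follows that $r_i(T)\ge e^{-F(i\mid S)}-\int_0^T\sum_{j\in\Gamma(S)}p_jx_{ij}$. Summing over $i$ gives
$$\sum_{i=1}^me^{-F(i\mid S)}\le F(S)+1. \tag{7}$$

Let $\xi_1,\dots,\xi_m$ be independent, each equal to $-1$ with probability $1/2$ and otherwise exponential with mean one. Let $\mathcal E_S$ be the event that
$$\xi_i\ge F(i\mid S\cap[i-1])\ \text{ for all }i\in S,\qquad \xi_i<F(i\mid S)\ \text{ for all }i\notin S.$$
These events are disjoint. Indeed, let $i$ be the first index on which $S$ and $S'$ differ, say $i\in S\setminus S'$. Then $S\cap[i-1]\subseteq S'$. By submodularity, $\mathcal E_S$ implies $\xi_i\ge F(i\mid S')$, which excludes $\mathcal E_{S'}$.

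Using $1-t/2\ge2^{-t}$ on $[0,1]$ and then (7),
$$\Pr(\mathcal E_S)=2^{-|S|}e^{-F(S)}\prod_{i\notin S}\bigl(1-\tfrac12e^{-F(i\mid S)}\bigr)\ge\tfrac12(2e)^{-F(S)}.$$
Thus $\sum_S(2e)^{-F(S)}\le2$, and the empty set contributes one. The claim follows because $(2e)^2\le e^4$, and $Vf(S)\ge Zf(S)\ge1$ for $S\ne\emptyset$. ∎

Call a sample of $L$ users *good* if its empirical supply $\hat f$ satisfies $f/2\le\hat f\le2f$ on all sets. By the Chernoff bound, a given set $S$ violates this with probability at most $2e^{-Lf(S)/8}$. By Proposition 5, a sample of size $L\ge400V$ is good except with probability $2e^{-46}$.

The policy runs the following trial for $L=1,2,4,\dots$ until all contracts are met. Here a user's type is the set of campaigns that target her.

> **Algorithm 2: One Trial with Budget $L$**
>
> 1. Observe $L$ users. Let $\hat I$ be the instance with their empirical distribution and the original demands $W$. Abort if some campaign has no neighbor. Let $\hat\pi$ be the policy of Theorem 3 for $\hat I$. Set $t=0$ and set a virtual residual vector $w=W$.
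> 2. Observe $L$ more users and put them in a pool.
> 3. For each of the next $L$ users:
>    - Add her to the pool, and advance $t$ by an independent exponential variable of mean $1/8$.
>    - Let $z_i$ be the probability that $\hat\pi$, at time $t$ and residual vector $w$, delivers $a_i$ to a random user of $\hat I$.
>    - Find a fractional assignment of the pool that uses each user at most once and gives each $a_i$ exactly $|\mathrm{pool}|\,z_i/8$. Compute it from the type counts alone, treating users of equal type alike. Abort if none exists.
>    - Draw a campaign, or none, according to the current user's assignment. If $a_i$ is drawn, decrease $w_i$, and deliver $a_i$ if its real contract is unfinished.

If the virtual vector reaches zero, all real contracts are met. We show that this happens with probability at least $3/4$ when $L\ge400V$. Fix a good first sample.

*The ideal process.* In any state, the delivery probabilities $z^*$ of $\pi^*$ satisfy $\sum_{i\in S}z^*_i\le f(S)\le2\hat f(S)$ for all $S$. By the max-flow min-cut theorem, the probabilities $z^*/2$ can be realized in $\hat I$. So the optimal consumption in $\hat I$ is at most $2V$, and that of $\hat\pi$ is at most $10V$.

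Consider the ideal process that draws $a_i$ with probability exactly $z_i/8$ at each tick of the rate-8 clock. Its residual vector has the same law as under $\hat\pi$. It therefore needs at most $80V$ ticks in expectation, and is unfinished after $L$ ticks with probability at most $1/5$.

*Existence of the assignments.* The total requested by a set $S$ is at most $2L\hat f(S)/8\le Lf(S)/2$. If the second sample is good, the pool always contains at least this many users adjacent to $S$. By the max-flow min-cut theorem, the trial then never aborts.

*Comparison with the ideal process.* Condition on the clock, but not on the second sample. Fix a sequence $o_1,\dots,o_L$ of outcomes of the draws. It determines the vector $z$ at every step. Let $\mathcal F_k$ be the event that the assignment for the $k$-th of these vectors exists at step $k$, and that the draw from it gives $o_k$.

Condition further on the type counts of the pool at step $k$, and on all later users and random choices. This determines $\mathcal F_{k+1},\dots,\mathcal F_L$. By exchangeability, the current user is a uniform member of the pool. So $\mathcal F_k$ has exactly the ideal probability of $o_k$ if the assignment exists, and probability zero otherwise.

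Multiplying from $k=L$ down to $k=1$ shows that the trial produces each sequence with at most its ideal probability. Summing over the sequences that leave $w\ne0$, the probability of ending unfinished without aborting is at most $1/5$.

*Total consumption.* A trial with $L\ge400V$ thus fails with probability at most $1/5+4e^{-46}<1/4$, independently of earlier trials. Let $L^*<800V$ be the first such budget. Each trial uses at most $3L$ users, so the expected consumption is at most
$$3\Bigl(2L^*+\sum_{l\ge1}4^{-l}\,2^lL^*\Bigr)=9L^*\le7200\,V .$$
Each trial needs one offline computation for $\hat I$, and each user needs one flow computation on the observed types. ∎

## B Extension of the Plan Based Delivery Policy

**Contracts on clicks.** Suppose that $W_i$ counts clicks. Showing $a_i$ to an adjacent type $u_j$ gives a click independently with known rational probability $c_{ij}>0$, and the outcome is observed at once. Replace $p_j$ by $p_jc_{ij}$ in the definitions of $Z$ and $r_i$. In the bidding phase, choose the bidder with the largest $c_{ij}$, breaking ties by index. Then Theorems 1 and 3 hold unchanged, for the following reasons.

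First, $Z\le V$ still holds. Let $C_{ij}$ be the expected number of times $\pi^*$ shows an unfinished $a_i$ to type $u_j$. Wald's identity gives $\sum_iC_{ij}\le p_jV$ and $\sum_jc_{ij}C_{ij}=W_i$. So the shares $C_{ij}/(p_jV)$ are feasible for the value $V$.

Second, Propositions 1 and 2 have the same proofs. In Theorem 1, the maximum in (1) becomes $\max_ic_{ij}\Delta_i$, and the rate of each jump gains the same factor $c_{ij}$. So $X_t$ remains a supermartingale.

Third, for Proposition 3, give each user a hidden uniform number $\zeta\in[0,1]$, and let her click on $a_i$ exactly when $\zeta\le c_{ij}$. Split each type according to the set $\{i:\zeta\le c_{ij}\}$, and set the offer probabilities of the other campaigns to zero.

If the chosen bidder gets no click, then no other bidder would have got one. The bidding phase is therefore a system in which each type orders the units by decreasing $c_{ij}$. Again $q_v(t)=r_i(\gamma t)/W_i$, so the system is light and Proposition 4 applies.
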